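# The higher order Hampel problem for multivariate location

Claude

*Autonomous unpublished manuscript*

**Abstract.** The influence function often misjudges the robustness of minimum divergence estimators, and influence functions of higher order have been proposed as a remedy. We determine how much robustness such an analysis can certify. Consider a symmetric $p$-variate location model with bounded log-density Hessian and bounded directional fourth moments, such as the normal. Take the differentiable functionals whose influence function of order $k\ge2$ is bounded by $k!\sqrt p\,\eta^{1-k}$ throughout the $\epsilon$-contamination neighbourhood. For $\eta\le\epsilon$ and $\epsilon$ below a constant, their least maximum bias is $\epsilon+\sqrt{p\epsilon\eta}$, up to factors free of $p$, $\epsilon$ and $\eta$. The lower bound follows from an information inequality valid in general smooth models. The upper bound is attained, for all $k$ at once, by an explicit M-functional that needs no density estimate. For the normal mean, locally as $\epsilon\to0$, we also show that functionals whose expansion terminates at order $k\le p^{1/4}$ have least bias of order $\epsilon\sqrt p/k$.

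*Keywords:* gross error sensitivity; higher order influence function; maximum bias; robust estimation; *S*-divergence

## 1. Introduction

The infinitesimal approach to robustness judges an estimator by its derivatives in the direction of contamination. Its basic optimization problem, due to Hampel, asks for the best estimator under a bound on the first derivative [11].

Two lines of work have exposed the limits of the first derivative. Lindsay [17] found that minimum disparity estimators share the influence function of maximum likelihood and yet can be far more stable. In the $p$-variate normal location model, the influence function always predicts a maximum bias of at least $\epsilon\sqrt p$ under $\epsilon$-contamination [11,12]. Minimum distance, depth and spectral methods nevertheless have bias $O(\epsilon)$ in every dimension [4,6,7].

Ghosh *et al.* [9] met the first phenomenon throughout the *S*-divergence family. They turned to the second order influence function, and tabulated a level $\epsilon_{\rm crit}$ at which the first order prediction fails. Their study raises a question that is not confined to this family. Must a highly robust estimator have a small $\epsilon_{\rm crit}$? More generally, how robust can a functional be if influence functions of a given order describe it over a given range? This is the higher order form of Hampel's problem that we study.

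The closest earlier results are those of He and Simpson [12], who compare the bias of locally linear functionals with the unrestricted minimax bias. These are the two ends of the trade-off found here. La Vecchia, Ronchetti and Trojani [14] made bounded second order kernels a robustness requirement and constructed M-estimators that meet it. Iverson *et al.* [13] study a related finite sample quantity, the movement of an accurate estimator when part of a clean sample is replaced. Roy *et al.* [21] optimize variance against breakdown point within a large divergence family. We know of no earlier sharp relation between higher order influence functions, dimension and maximum bias.

Our results concern functionals, that is, estimators at the population level. They are as follows.

1. In general smooth models, we prove an inequality linking the Fisher information, the maximum bias and the influence function of any order.
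2. For a class of smooth symmetric location models and small $\epsilon$, we construct an M-functional with bias $O(\epsilon)$ in every dimension and bounded influence functions of all orders.
3. In these models we solve the higher order Hampel problem, up to constants depending on the order and on the smoothness class. An influence analysis valid up to contamination $\eta\le\epsilon$ costs a bias of order $\epsilon+\sqrt{p\epsilon\eta}$. Dimension-free bias therefore forces $\eta=O(\epsilon/p)$, and this range is attainable.
4. For the normal mean, locally as $\epsilon\to0$, an expansion terminating at order $k\le p^{1/4}$ can improve the first order bias by a factor of order $k$ and no more. For $k=2$ the best factor tends to exactly three as $p\to\infty$.

Section 2 gives the definitions and Section 3 the general inequality. The new functional is introduced in Section 4 and shown to be optimal in Section 5. Section 6 treats terminating expansions, and Section 7 has concluding remarks. The longer proofs are in the Appendix.

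Throughout, $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix and the total variation norm of a measure.

## 2. Influence functions of higher order

### 2.1. Maximum bias and sensitivities

Let $\Theta\subset\mathbb R^p$ be open. The distributions $F_\theta$ have positive densities $f_\theta$, continuously differentiable in $\theta$. The score $u_\theta=\nabla\log f_\theta$ has mean zero and finite covariance $I(\theta)$. For $0\le\epsilon<1$, let $\mathcal N_\epsilon(\theta)$ be the set of mixtures $(1-\epsilon)F_\theta+\epsilon Q$ with $Q$ arbitrary, and put $\mathcal N_\epsilon=\bigcup_\theta\mathcal N_\epsilon(\theta)$. The maximum bias of $T:\mathcal N_\epsilon\to\mathbb R^p$ is
$$B_\epsilon(T)=\sup_{\theta\in\Theta}\ \sup_{G\in\mathcal N_\epsilon(\theta)}\|T(G)-\theta\|.$$

**Definition 2.1.** Consider the distributions $G=(1-S)F_\theta+\sum_{i=1}^Nm_i\delta_{y_i}$ with $S=\sum m_i\le\epsilon$. We call $T$ *regular* if, on these distributions, it is continuously differentiable in $(\theta,m)$ and there is a bounded function $\mathrm{IF}(y;G)$ with
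$$\frac{\partial T}{\partial m_i}=\mathrm{IF}(y_i;G)-\int\mathrm{IF}(\cdot\,;G)\,dF_\theta,\qquad \frac{\partial T}{\partial\theta}=(1-S)\int\mathrm{IF}(\cdot\,;G)\,u_\theta^T\,dF_\theta. \tag{1}$$
Both $T$ and $\mathrm{IF}$ are taken to be jointly measurable in all these arguments.

Equation (1) is the chain rule for a von Mises functional.

**Definition 2.2.** The *sensitivity of order $k$* is
$$\Gamma_k(T)=\sup\Big\|\frac{d^k}{ds^k}T\big(G+s(H-H')\big)\Big\|.$$
Here $H,H'$ are probability distributions, and the supremum is over all segments of this form that lie in a single set $\mathcal N_\epsilon(\theta)$. We put $\Gamma_k(T)=\infty$ if $T$ is not $k$ times continuously differentiable on some such segment.

The choice $H=\delta_y$, $H'=G=F_\theta$ gives the influence functions $T'(y)$ and $T''(y)$ of [9,17]. Contaminated $G$ are included so that $\Gamma_k$ controls the Taylor remainder.

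In a standardized location model, the natural size of the first order influence function is $\sqrt p$. We therefore write the higher order constraint as
$$\Gamma_k(T)\le k!\,\sqrt p\ \eta^{1-k}. \tag{2}$$
Under (2), the first $k-1$ influence functions predict the effect of a further contamination of size $m$ to within $m\sqrt p\,(m/\eta)^{k-1}$. Thus $\eta$ is the range of validity of the analysis. It is a uniform counterpart of $\epsilon_{\rm crit}=|T'(y)/T''(y)|$.

### 2.2. The *S*-divergence family

The *S*-divergences of [9] are indexed by $(\alpha,\lambda)$ and contain the Hellinger distance used by Beran [2]. At $\lambda=0$ they give the density power divergence functionals [1]. These need no smoothing, but are subject to the first order bound $\epsilon\sqrt p$ as $\epsilon\to0$.

For $\lambda\ne0$ and $\alpha<1$, a continuous model requires a density estimate. In a discrete model, $T''(y)$ contains a term proportional to $\lambda(1-\alpha)u_\theta(y)f_\theta(y)^{\alpha-1}$ [9, Theorem 6.1], which is unbounded in the Poisson case. We shall see that dimension-free bias needs a large second order influence function, but not an unbounded one.

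## 3. An information inequality

**Theorem 3.1.** *Let $\pi$ be a continuously differentiable density with compact support in $\Theta$. Suppose that*
$$J=\int\operatorname{tr}I(\theta)\,\pi(\theta)\,d\theta\qquad\text{and}\qquad J_\pi=\int\|\nabla\pi\|^2/\pi$$
*are finite. Let $T$ be regular, with $B_\epsilon(T)<\infty$. Then for every $k\ge1$ and $0<\eta\le\epsilon/2$,*
$$\frac p2\le B_\epsilon(T)\sqrt{J_\pi}+\sqrt J\left\{\frac{5k\,B_\epsilon(T)}{\sqrt{\epsilon\eta}}+\frac{2\eta^k}{k!}\,\Gamma_{k+1}(T)\right\}. \tag{3}$$

No Fisher consistency or equivariance is assumed. In a location model with $\Theta=\mathbb R^p$, dilating $\pi$ removes the term in $J_\pi$.

The contamination behind (3) differs from the single outlier of the usual influence analysis. It consists of many small atoms, placed at points drawn from the model itself. A smooth functional must respond to each atom almost linearly, and the responses accumulate in many different directions. The proof combines the integration by parts of the van Trees inequality [10] with Chebyshev extrapolation, in the spirit of the polynomial method [19].

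**Corollary 3.2.** *In the model $N_p(\theta,I)$, $\theta\in\mathbb R^p$, let $\epsilon>0$ and let $T$ be regular with $B_\epsilon(T)\le b\epsilon$. If $p\ge800b^2$, then*
$$\Gamma_2(T)\ge\frac{p^{3/2}}{3200\,b^2\epsilon}.$$

*Proof.* In (3), take $k=1$, $J=p$ and $\eta=400b^2\epsilon/p$, and let $J_\pi\to0$. ∎

## 4. A smooth M-functional

### 4.1. Definition

Let $f_\theta(x)=f(x-\theta)$, $\theta\in\mathbb R^p$, and let $X$ have density $f$. For a constant $L\ge3$, we assume:

**(S)** $f=e^{-V}$, where $V$ is even and twice continuously differentiable with $\|\nabla^2V\|\le L$. For every unit vector $v$, $E(v^TX)^2\le1$ and $E(v^TX)^4\le L$.

The standard normal satisfies (S) with $L=3$. So do products of standardized logistic densities, or of Student densities with a fixed number of degrees of freedom above four, with $L$ free of $p$. Integration by parts gives
$$E(v^T\nabla V(X))^2\le L,\qquad E(v^T\nabla V(X))^4\le3L^2. \tag{4}$$

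Fix $0<\eta\le1$ and a large constant $K$, and put
$$\rho=\min(1,p\eta),\qquad \kappa=Kp\eta.$$
For $c\in\mathbb R^p$ and a positive definite matrix $A$, write $y=x-c$ and $w=(1+y^TAy)^{-1}$. Our estimating equations are
$$\int w\,y\,dG=0, \tag{5}$$
$$\int w\,yy^T\,d\{G-(1-\rho)F_c\}+\eta A^{-1}=\kappa I. \tag{6}$$

The weights have the form used in Cauchy M-estimation [18] and in empirical likelihood [20]. In Cauchy M-estimation, however, the weighted covariance is proportional to $A^{-1}$. Equation (6) instead keeps its excess over the model below $\kappa I$.

Controlling a mean by capping a weighted covariance is the idea of [5,15], and stable reweighting schemes have been developed for differential privacy [3]. Here the logarithmic barrier term $\eta A^{-1}$ makes the weights analytic in $G$ on the scale $\eta$. Subtracting $(1-\rho)F_c$ is what allows a bias as small as $O(\epsilon)$.

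### 4.2. Bias and influence functions

**Theorem 4.1.** *Under* (S) *there is $K=K(L)$ such that the following hold for all $p\ge1$, $0<\eta\le1$ and $0\le\epsilon\le\rho/K^3$.*

(a) *For $G\in\mathcal N_\epsilon(\theta)$, equations* (5)–(6) *have exactly one solution with $\|c-\theta\|\le\sqrt\kappa/K$. Its component $c=T_\eta(G)$ does not depend on which such $\theta$ is used. The functional $T_\eta$ is translation equivariant and Fisher consistent, and*
$$B_\epsilon(T_\eta)\le3\sqrt{Kp\eta\epsilon}.$$

(b) *$T_\eta$ is regular, and for every $k\ge1$,*
$$\Gamma_k(T_\eta)\le k!\,(2K^2)^k\sqrt p\ \eta^{1-k}.$$

### 4.3. Asymptotic properties

The equations are affine in $G$, so the empirical distribution can be substituted directly.

**Corollary 4.2.** *In the setting of Theorem* 4.1, *fix $p$ and $\eta$ and sample from $G\in\mathcal N_\epsilon$. The empirical equations have a sequence of roots that is consistent for the solution at $G$ and asymptotically normal at rate $n^{-1/2}$. At $G=N_p(\theta,I)$, the location component has asymptotic covariance at most $(1+1/p)I$.*

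*Proof.* The estimating functions and their first two parameter derivatives are bounded in $x$, locally uniformly in $(c,A)$. The Jacobian is nonsingular by Step 3 of Section A.2. Theorems 5.41 and 5.42 of [22] give a consistent and asymptotically normal sequence of roots under these conditions.

At the normal model, uniqueness gives $A=aI$, and $pa\le2/K$ by (10) below. The derivative of (5) in $A$ vanishes by symmetry. The covariance is therefore $\{EU^2/(EU)^2\}I$, where $U=(1+a\chi^2_{p+2})^{-1}$. Since $\operatorname{Var}U\le2a^2(p+2)$ and $EU\ge1/2$, the factor is at most $1+96/(K^2p)$. ∎

## 5. The solution of the higher order problem

**Theorem 5.1.** *Under* (S) *there are $\epsilon_0,C>0$, depending only on $L$, such that the following hold for all $p\ge1$ and $0<\eta\le\epsilon\le\epsilon_0$.*

(a) *If a regular functional satisfies* (2) *for some $k\ge2$, then*
$$B_\epsilon(T)\ge C^{-1}\Big(\epsilon+k^{-1}\sqrt{p\epsilon\eta}\Big).$$

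(b) *There is a regular, translation equivariant, Fisher consistent functional that satisfies* (2) *for all $k\ge2$ and has*
$$B_\epsilon(T)\le C\Big(\epsilon+\sqrt{p\epsilon\eta}\Big).$$

*Proof.* (a) We may assume that the bias is finite. By (4), $J\le Lp$. Apply (3) with $k-1$ in place of $k$ and $\eta'=\eta/(16\sqrt L)$ in place of $\eta$, and let $J_\pi\to0$. The second term in braces is at most
$$2k(16\sqrt L)^{1-k}\sqrt p\le\sqrt p/(4\sqrt L).$$
Hence $B_\epsilon(T)\ge\sqrt{p\epsilon\eta}/(80kL^{3/4})$.

The bound of order $\epsilon$ is the classical two-point argument [12]. By (4), $\int|f_\theta-f_{\theta'}|\le\sqrt L\,\|\theta-\theta'\|$. So $\mathcal N_\epsilon(\theta)$ and $\mathcal N_\epsilon(\theta')$ meet when $\|\theta-\theta'\|=2\epsilon/\sqrt L$, and $B_\epsilon(T)\ge\epsilon/\sqrt L$.

(b) Take $\epsilon_0=(2K^2)^{-2}$ and apply Theorem 4.1 with the tuning parameter $\max\{(2K^2)^2\eta,\ K^3\epsilon/p\}$. ∎

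At $\eta=\epsilon$ the influence analysis is valid on the whole neighbourhood, and the optimal bias has the first order size $\epsilon\sqrt p$. At $\eta=\epsilon/p$ it has the unrestricted minimax size $\epsilon$. The theorem gives the entire transition between the two. Passing from the second order to any other fixed order changes only the constant.

## 6. Expansions that terminate

We now let the order grow. A *functional of order $k$* has the form $T(G)=\int h\,dG^{\otimes k}$ with $h$ bounded, so that its first $k$ influence functions describe it exactly. Such a functional is bounded, and the problem must be localized. Take $F_\theta=N_p(\theta,I)$ and $\Theta=\{\|\theta\|<R\}$. Let $b_k(\epsilon,R)$ be the infimum of $B_\epsilon(T)$ over functionals of order $k$.

**Theorem 6.1.** (a) *For all $p,k\ge1$, $R>0$ and $0<\epsilon<1$,*
$$b_k(\epsilon,R)\ge\min\Big\{\frac R{13},\ \frac{\epsilon\sqrt p}{29k}\Big\},\qquad b_2(\epsilon,R)\ge\Big(\frac3{\epsilon\sqrt p}+\frac1R\Big)^{-1}.$$

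(b) *For fixed $p$, $k$ and $r>0$,*
$$\limsup_{\epsilon\to0}\frac{b_k(\epsilon,r\epsilon)}\epsilon\le\frac{\sqrt{p+1}}{2k-1}+\sqrt{2\pi}\,(k-1).$$

Let $\epsilon\to0$ and then $r\to\infty$. For $k\le p^{1/4}$, the least bias per unit of contamination is of order $\sqrt p/k$. For $k=2$ it is $\sqrt p/3+O(1)$, against the first order value $\sqrt p+O(1)$. Dimension-free bias requires an order of at least a constant times $\sqrt p$.

## 7. Concluding remarks

In high dimension, the early failure of the influence function is a necessary feature of highly robust estimation. For the models of Section 4, a regular functional with bias $O(\epsilon)$ can satisfy (2) at a fixed order only over a range $O(\epsilon/p)$. An M-functional with an auxiliary matrix attains that range, without smoothing and with nearly full efficiency at the normal model.

The results have limits. The constants in Theorem 5.1 are not sharp, and the proof needs a large $K$. Theorem 3.1 covers scatter and regression parameters, but the matching construction is for symmetric location only. The sampling theory in Corollary 4.2 is for fixed $p$. The size of $b_k$ for $k$ much larger than $p^{1/4}$ remains open.

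## Appendix: Proofs

### A.1. Proof of Theorem 3.1

Write $B=B_\epsilon(T)$ and $n=2k-1$. We may assume that $\Gamma_{k+1}(T)<\infty$.

*Step 1: a differentiation formula.* Put $x_j=\cos(j\pi/n)$ for $0\le j<k$, so that $1/n\le x_j\le1$. Let $l_j$ be the value at zero of the $j$th Lagrange polynomial for the nodes $x_j^2$. The $l_j$ alternate in sign.

The Chebyshev polynomial of degree $n$ has the form $xq(x^2)$, with $\deg q=k-1$, $|q(0)|=n$ and $q(x_j^2)=(-1)^j/x_j$. Interpolating $q$ at zero gives $\sum|l_j|/x_j=n$.

Set $m_j=\eta x_j^2$ and $a_j=l_j/m_j$. Then
$$\sum_j|a_j|\sqrt{m_j}=n/\sqrt\eta.$$
Moreover, $\sum a_j\{\phi(m_j)-\phi(0)\}=\phi'(0)$ for every polynomial $\phi$ of degree at most $k$. For a vector function $\phi$ with $k+1$ continuous derivatives on $[0,\eta]$, Taylor's theorem now gives
$$\Big\|\sum_ja_j\{\phi(m_j)-\phi(0)\}-\phi'(0)\Big\|\le\frac{n\eta^k}{(k+1)!}\sup\|\phi^{(k+1)}\|. \tag{7}$$

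*Step 2: a random contamination.* Put $\nu_j=\epsilon\sqrt\eta\,|a_j|/(4n\sqrt{m_j})$. Then
$$\sum\nu_jm_j=\frac\epsilon4,\qquad \sum\nu_j\le\frac{\epsilon n^2}{4\eta},\qquad \sum\frac{a_j^2}{\nu_j}=\frac{4n^2}{\epsilon\eta}.$$
Draw $\theta$ from $\pi$. Independently for each $j$, create a Poisson$(\nu_j)$ number of atoms of mass $m_j$. Place the atoms at independent points $y_i\sim F_\theta$.

Let $j(i)$ be the type of atom $i$, let $S$ be the total mass, and put $G=(1-S)F_\theta+\sum m_{j(i)}\delta_{y_i}$. We evaluate $T(G)$ only when $S\le\epsilon$. By Markov's inequality, the event $\mathcal E=\{S\le\epsilon/2\}$ has probability at least $1/2$.

*Step 3: the functional responds to the model.* Fix the masses and the points, with $S\le\epsilon/2$. The $\theta$-divergence of
$$\pi(\theta)\prod_if_\theta(y_i)\,\{T(G)-\theta\}$$
integrates to zero over $\theta$. Integrate this identity over the points and the masses. All terms are absolutely integrable, because $\mathrm{IF}$ is bounded and $J,J_\pi<\infty$. We obtain
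$$E[1_{\mathcal E}\operatorname{div}_\theta T]=p\Pr(\mathcal E)-E\Big[1_{\mathcal E}\Big\langle\nabla\log\pi+\sum_iu_\theta(y_i),\ T(G)-\theta\Big\rangle\Big].$$
By the Cauchy–Schwarz inequality,
$$E[1_{\mathcal E}\operatorname{div}_\theta T]\ge\frac p2-B\sqrt{J_\pi}-\frac{nB}2\sqrt{\frac{J\epsilon}\eta}. \tag{8}$$

*Step 4: it therefore responds to the atoms.* Put $g(s)=(1-s)1\{s\le\epsilon/2\}$ and
$$W=\sum_i\frac{a_{j(i)}}{\nu_{j(i)}}\,g(S-m_{j(i)})\,u_\theta(y_i).$$
This vector vanishes unless $S\le\epsilon$. Given $\theta$ and the masses, its summands are independent and centred. Hence $E\|W\|^2\le4n^2J/(\epsilon\eta)$.

We use the Mecke formula [16, Theorem 4.1]. For a Poisson process $\Pi$ with intensity $\Lambda$, it states that
$$E\sum_{\xi\in\Pi}\Phi(\xi,\Pi-\delta_\xi)=\int E\,\Phi(\xi,\Pi)\,d\Lambda(\xi).$$
With a fresh point $Y\sim F_\theta$, this gives
$$E\langle W,T(G)-\theta\rangle=\sum_ja_j\,E\Big[g(S)\big\langle u_\theta(Y),\,T(G+m_j(\delta_Y-F_\theta))-\theta\big\rangle\Big].$$
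Apply (7) to $\phi(m)=T(G+m(\delta_Y-F_\theta))$. Vectors not depending on $Y$ contribute nothing, since $u_\theta(Y)$ is centred. By (1), the contribution of $\phi'(0)$ is $E[1_{\mathcal E}\operatorname{div}_\theta T]$. Thus
$$E[1_{\mathcal E}\operatorname{div}_\theta T]\le2nB\sqrt{\frac J{\epsilon\eta}}+\frac{n\eta^k\sqrt J}{(k+1)!}\,\Gamma_{k+1}(T).$$
Combining this with (8), and using $\epsilon\le1$ and $n\le2k$, proves (3). ∎

### A.2. Proof of Theorem 4.1

The symbol $\lesssim$ hides only absolute constants. The constant $K$ is chosen large in terms of these and of $L$. Note that $\eta\le\rho\le\kappa/K$.

*Step 1: positivity.* Let $\Delta=\theta-c$ satisfy $\|\Delta\|^2\le\kappa/K^2$. In the variable $y=x-c$, write $G=(1-\epsilon)P+\epsilon Q$, where $P$ has density $f(y-\Delta)$. A bar denotes symmetrization under $y\mapsto-y$. The measure $\mu=\bar G-(1-\rho)F_0$ has total mass $\rho$. We claim that
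$$\mu\ge\epsilon\bar Q+\tfrac\rho2\bar P,\qquad\text{and hence}\qquad\bar G\le\tfrac2\rho\,\mu. \tag{9}$$
This is clear if $\rho=1$. If $\rho<1$, then $\|\Delta\|^2\le\rho/K$. The Hessian bound and the inequality of arithmetic and geometric means give
$$f(y-\Delta)+f(y+\Delta)\ge2e^{-L\|\Delta\|^2/2}f(y).$$
For $K\ge4L$ it follows that $(1-\rho)F_0\le(1-3\rho/4)\bar P$, which proves (9).

*Step 2: bounds at a solution.* Suppose that $(c,A)$ solves (5)–(6), with $c$ as in Step 1. The integrand of (6) is even, so $M+\eta A^{-1}=\kappa I$ with $M=\int wyy^Td\mu\succeq0$. Equivalently,
$$\kappa A=\eta I+A^{1/2}MA^{1/2},$$
and the last matrix has trace $\int w\,y^TAy\,d\mu\le\rho$. Therefore
$$M\preceq\kappa I,\qquad A\succeq\frac I{Kp},\qquad \operatorname{tr}A\le\frac2K,\qquad \|A\|\le\frac{2\rho}\kappa,\qquad (1+\|\Delta\|^2)\|A\|\le\frac4K. \tag{10}$$
In particular, $w\|y\|\le\sqrt{Kp}$.

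The function $(1-w)y$ is odd, with derivative $(1-w)I+2w^2yy^TA$. Under each density $f(y-s\Delta)$, $0\le s\le1$, (10) gives $E(1-w)\le Ey^TAy\le4/K$. The expected derivative then has norm at most $12/K$. Integrating over $s$ gives $\|\int(1-w)y\,dP\|\le\|\Delta\|/2$, and so $\|\int wy\,dP\|\ge\|\Delta\|/2$.

By (9), (10) and the Cauchy–Schwarz inequality, $\|\epsilon\int wy\,dQ\|\le\sqrt{\epsilon\kappa}$. Equation (5) now yields
$$\|\Delta\|\le3\sqrt{\epsilon\kappa}\le\frac{\sqrt\kappa}{2K}. \tag{11}$$

*Step 3: complex perturbation of a solution.* Keep the solution $(c,A)$ and its weight $w$ fixed. For a symmetric matrix $D$, put $q_D=w\,y^TDy$ and $D_*=A^{-1/2}DA^{-1/2}$. On real symmetric matrices define the inner product
$$[D,D']=\int q_Dq_{D'}\,d\mu+\eta\operatorname{tr}(D_*D'_*).$$
Extend it bilinearly to complex matrices, and let $|D|$ be the associated Hermitian norm. Then
$$\sup_y|q_D|\le\|D_*\|\le|D|/\sqrt\eta.$$

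For $d\in\mathbb C^p$ put $\tau=\|d\|/\sqrt\kappa$. Consider the domain
$$\mathcal D=\big\{(d,D):\ \tau<K^{-3/4}\sqrt\eta,\ \ |D|<K^{-1}\sqrt\eta\big\}.$$
Let $\sigma$ be a complex measure with $\|\sigma\|\le\eta/K^2$. We shall solve the equations for $G+\sigma$ at $(c+d,A+D)$, with $(d,D)\in\mathcal D$.

The new weight is
$$\tilde w=\frac w{1+q_D+b},\qquad b=w\{-2d^T(A+D)y+d^T(A+D)d\}.$$
Also put $w_D=w/(1+q_D)$. By (10),
$$\|A^{1/2}d\|^2\le2\rho\tau^2,\qquad \|(A+D)d\|^2\le8\rho\|A\|\tau^2.$$
The first bound gives $\sup|b|\lesssim\tau$. Use this under $Q$, and use both bounds with the last part of (10) under $P$. This gives
$$\int|b|^2dG\lesssim\epsilon\tau^2+\rho\tau^2/K+\rho^2\tau^4\lesssim\rho\tau^2/K. \tag{12}$$
Since $q_D$ and $b$ are uniformly small, $|w_D-w|\lesssim w|q_D|$ and $|\tilde w-w_D|\lesssim w|b|$.

*The location equation.* Let $\Psi_1=\int\tilde w(y-d)\,d(G+\sigma)$. By (5), $\Psi_1=-d+R_1$, where
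$$R_1=\int(w_D-w)y\,dG+\int(\tilde w-w_D)y\,dG+d\Big(1-\int\tilde w\,dG\Big)+\int\tilde w(y-d)\,d\sigma.$$
We bound the four terms by testing them against real unit vectors $v$.

The first term is $\lesssim\sqrt\kappa\,|D|$. For its $Q$-part, and for the whole term when $\rho=1$, this follows from
$$\int w\,|v^Ty|\,|q_D|\,d\mu\le\sqrt\kappa\,|D|.$$
It remains to treat the $P$-part when $\rho<1$. Its integrand is odd, so $dP$ may be replaced by $\tanh(\xi)\,d\bar P$, where $\xi=\{V(y+\Delta)-V(y-\Delta)\}/2$. At $y=X+\Delta$ we have
$$|\xi|\le|\Delta^T\nabla V(X)|+L\|\Delta\|^2.$$
In this case (11) gives $\|\Delta\|\le3\rho/K$. By (4), (9) and (S), the $P$-part is at most a constant times
$$\Big(\int|q_D|^2d\bar P\Big)^{1/2}\Big(\int(v^Ty)^2\xi^2\,dP\Big)^{1/2}\lesssim\frac{|D|}{\sqrt\rho}\,L^2\|\Delta\|\lesssim\sqrt\kappa\,|D|,$$
provided $K\ge L^2$.

The second term is $\lesssim\sqrt{\kappa/\rho}\,\sqrt{\rho/K}\,\tau$, by (9), (10) and (12).

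The third is $\lesssim K^{-3/4}\|d\|$, since $\int(1-w)\,dG\le5/K$ and $|\tilde w-w|\lesssim K^{-3/4}$.

The fourth is $\lesssim K^{-2}\eta(\sqrt{Kp}+\|d\|)\lesssim K^{-2}\sqrt{\kappa\eta}$. Hence, on $\mathcal D$,
$$\|R_1\|\lesssim K^{-1}\sqrt{\kappa\eta}. \tag{13}$$

*The matrix equation.* Move $\kappa I$ to the left of the perturbed equation (6), and add $d\Psi_1^T+\Psi_1d^T$. This changes neither the solutions of the system nor its Jacobian at the unperturbed solution. The equation becomes $\Psi_2=0$, where, for real symmetric $D'$,
$$\begin{aligned}\operatorname{tr}(\Psi_2D')={}&\int(w_D-w)\,y^TD'y\,d\mu+\eta\operatorname{tr}\big[\{(A+D)^{-1}-A^{-1}\}D'\big]\\&+\int(\tilde w-w_D)\,y^TD'y\,dG+\int\tilde w\,y^TD'y\,d\sigma-d^TD'd\int\tilde w\,d(G+\sigma).\end{aligned}$$
Take $|D'|\le1$. We have the identities
$$(w_D-w)\,y^TD'y=-q_Dq_{D'}+\frac{q_D^2q_{D'}}{1+q_D},\qquad (I+D_*)^{-1}-I=-D_*+D_*^2(I+D_*)^{-1}.$$
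They show that the first line equals $-[D,D']$, with an error $\lesssim|D|/K$.

By (9) and (12), the first term of the second line is $\lesssim\tau/\sqrt K$. The next is $\lesssim\|\sigma\|/\sqrt\eta$. The last is $\lesssim\|A^{1/2}d\|^2/\sqrt\eta\lesssim\tau^2/\sqrt\eta$.

Define $R_2$ by $\operatorname{tr}(\Psi_2D')=[-D+R_2,D']$. Then, on $\mathcal D$,
$$|R_2|\lesssim K^{-5/4}\sqrt\eta. \tag{14}$$

*The fixed point.* The solutions in $\mathcal D$ are the fixed points of the holomorphic map $\mathcal R=(R_1,R_2)$. For large $K$, (13) and (14) give $\mathcal R(\mathcal D)\subset\frac12\mathcal D$.

The Earle–Hamilton theorem [8] applies to a holomorphic self-map of a bounded domain whose image stays at positive distance from the boundary. It states that such a map has a unique fixed point, to which all its iterates converge. So each $\sigma$ gives exactly one solution in $\mathcal D$.

For $\sigma=0$ we have $\mathcal R(0)=0$. The Schwarz lemma bounds $\mathcal R'(0)$ by $1/2$, in the norm with unit ball $\mathcal D$. The Jacobian of (5)–(6) at $(c,A)$ is therefore nonsingular.

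*Step 4: existence and uniqueness.* Consider the path $G_s=(1-s)F_\theta+sG$, $0\le s\le1$. By (10) and (11), all solutions with $\|c-\theta\|\le\sqrt\kappa/K$ lie in one compact subset of the interior of this region. Each is nondegenerate by Step 3. The implicit function theorem and compactness show that their number is finite and constant in $s$.

At $s=0$, (11) with $\epsilon=0$ forces $c=\theta$. Equation (6) then says that $A$ minimizes
$$-\rho\int\log(1+y^TAy)\,dF_0-\eta\log\det A+\kappa\operatorname{tr}A.$$
This function is strictly convex, and tends to infinity at the boundary of the cone and at infinity. So there is exactly one solution for every $s$.

Suppose that $G$ also belongs to $\mathcal N_\epsilon(\theta')$. Then $\int\min(f_\theta,f_{\theta'})\ge1-2\epsilon$. By the Cauchy–Schwarz inequality, the mean of the normalized common part lies within a constant times $\sqrt\epsilon$ of both parameters. Thus
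$$\|\theta-\theta'\|\lesssim\sqrt\epsilon\le\sqrt\kappa/K^2.$$
By (11), the solution for $\theta$ is also the solution for $\theta'$. Equivariance follows from uniqueness, and the bias bound is (11). This proves (a).

*Step 5: derivatives.* The equations are affine in $G$, with smooth bounded integrands. The implicit function theorem therefore gives (1).

Take $\sigma=s(H-H')$ with complex $|s|<\eta/(2K^2)$. The iterates of $\mathcal R$ started at zero are holomorphic in $s$, uniformly bounded, and real for real $s$. By Vitali's theorem, their limit $(d(s),D(s))$ has the same properties, and $\|d(s)\|\le\sqrt p\,\eta$.

On a segment in $\mathcal N_\epsilon(\theta)$, uniqueness gives $T_\eta(G+\sigma)=c+d(s)$ for small real $s$. Cauchy's estimate yields
$$\|d^{(k)}(0)\|\le k!\,\sqrt p\,\eta\,(2K^2/\eta)^k.$$
The case $k=1$ also shows that $\mathrm{IF}$ is bounded. This proves (b). ∎

### A.3. Proof of Theorem 6.1

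(a) A functional of order $k$ is regular and has $\Gamma_{k+1}=0$. Let $B$ be its maximum bias, and suppose that $B<R/13$. Use a product cosine-squared prior on the cube of half-width $R'/\sqrt p$, with $R'<R$. It has $\sqrt{J_\pi}\le3.15\,p/R'$, so $B\sqrt{J_\pi}\le p/4$ for $R'$ close to $R$. Inequality (3) with $\eta=\epsilon/2$ now gives $B\ge\epsilon\sqrt p/(29k)$.

Next let $k=2$, with no restriction on $B$. The divergence theorem gives a point $\theta$ in the ball at which
$$t=\operatorname{div}_\theta T(F_\theta)\ge p(1-B/R).$$
At this point, write the Hoeffding decomposition
$$T((1-\epsilon)F_\theta+\epsilon Q)=T(F_\theta)+\epsilon\int h_1\,dQ+\epsilon^2\iint h_2\,dQ\,dQ,$$
with $h_1$ and $h_2$ centred under $F_\theta$ in each argument. Let $Q$ be the empirical distribution of $N$ independent points $y_i\sim F_\theta$. Then
$$E\Big\langle\sum_iu_\theta(y_i),\,T-\theta\Big\rangle=\epsilon t+\frac{\epsilon^2}N\,E\langle u_\theta(y_1),h_2(y_1,y_1)\rangle.$$
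The left side is at most $B\sqrt{Np}$ in absolute value. Subtracting the case $N=1$ from four times the case $N=4$ gives $3\epsilon t\le9B\sqrt p$. This is the second assertion.

(b) Put $\gamma=p/E\|X\|$ for $X\sim N_p(0,I)$, so that $\gamma\le\sqrt{p+1}$. Define
$$\chi(x)=\gamma x/\|x\|,\qquad \chi(0)=0,\qquad e(x,y)=\gamma\sqrt{\pi/2}\,\operatorname{sign}(x^Ty).$$
Then $\int\chi(x)x^TdF_0=I$ and $\int e(x,y)\,y\,dF_0(y)=\chi(x)$.

With $n=2k-1$, define a polynomial $q$ of degree $k-1$ by
$$q(\gamma^2\sin^2\vartheta)=\frac{\sin n\vartheta}{n\sin\vartheta}=\frac1n\sum_{|j|<k}\cos2j\vartheta,$$
and put $\tilde q(z)=\{1-q(z)\}/z$. Since $1-\cos2j\vartheta\le2|j\sin\vartheta|$, we have on $[0,\gamma^2]$
$$\sqrt z\,|q(z)|\le\gamma/n,\qquad \sqrt z\,|\tilde q(z)|\le2(k-1)/\gamma. \tag{15}$$

Let $\mu_G=\{G-(1-\epsilon)F_0\}/\epsilon$ and $M=\int\chi\chi^Td\mu_G$. Set
$$T(G)=q(M)\int\chi\,dG+\tilde q(M)\iint\chi(x)\,e(x,y)\,d\mu_G(x)\,dG(y).$$
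This is a functional of order $k$.

Let $G=(1-\epsilon)F_\theta+\epsilon Q$ with $\|\theta\|\le r\epsilon$. Uniformly in $Q$ and in $|g|\le1$,
$$\int g\,d\mu_G=\int g\,dQ+O(\epsilon)\quad\text{for even }g,$$
$$\int g\,dG=\theta^T\!\int xg\,dF_0+\epsilon\int g\,dQ+O(\epsilon^2)\quad\text{for odd }g.$$
Write $M_Q=\int\chi\chi^TdQ$ and $e_Q(x)=\int e(x,y)\,dQ(y)$. Using $q(z)+z\tilde q(z)=1$, we obtain
$$T(G)-\theta=\epsilon\Big\{q(M_Q)\int\chi\,dQ+\tilde q(M_Q)\int\chi\,e_Q\,dQ\Big\}+O(\epsilon^2).$$
For any polynomial $\psi$ and any $|g|\le1$, the Cauchy–Schwarz inequality gives
$$\Big\|\psi(M_Q)\int\chi g\,dQ\Big\|\le\sup_{0\le z\le\gamma^2}\sqrt z\,|\psi(z)|.$$
The result follows from (15) and $|e_Q|\le\gamma\sqrt{\pi/2}$. ∎
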